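# Generalization of Gradient-based Interpretations Follows from One Gaussian Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saliency maps explain a neural network's predictions through its input gradients. Choi and Farnia stated a norm-based bound on the gap between the training and test errors of two such maps, the simple gradient and integrated gradients. We give a direct proof that treats both maps together and uses no covering bound for matrices or networks. We project all the maps onto one Gaussian direction, add Gaussian noise to the weights, and compute second moments. The original statement omits three scale conventions, and we show that it is false if any one of them is dropped. Our bound holds at every scale. Under the conventions it gives the original bound, with the width factor improved from $\log D$ to $\sqrt{\log D}$.

## 1. Introduction

A saliency map is computed from a trained network, so it depends on the training set just as the network's predictions do. Choi and Farnia [5] asked how many samples make such a map reliable on new data. Their main result, Theorem 1 of [5], states that with probability at least $1-\omega$, every network $f_{\mathbf w}$ satisfies

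$$\epsilon_{\rm gen}(f_{\mathbf w})\le \mathcal O\Big(c\sqrt{\frac{\log(1/\omega)}{n}}+\frac{BR_{\mathbf w}\log n\log D}{n}\Big)\tag{1}$$

for the simple gradient [12] and for integrated gradients [13]. Here $c$ bounds the loss, $B$ bounds the data matrix, $D$ is the width, and $R_{\mathbf w}$ is a capacity built from the norms of the layers.

The argument in [5] follows Bartlett, Foster and Telgarsky [3]. That route covers each matrix by Maurey sparsification, composes the covers layer by layer, and applies an entropy integral. For gradients it meets an obstacle. The gradient of $\langle \mathbf w,x\rangle$ is $\mathbf w$, and covering the unit ball of $\mathbb R^d$ at radius $1/2$ takes at least $2^d$ points. So the estimate in [5], in which the log-covering number of the gradient class is logarithmic in the dimension, already fails for one layer.

We avoid approximating gradient vectors at all. For a standard Gaussian vector $\xi$,

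$$\|v\|=\sqrt{\pi/2}\;\mathbb E|\langle v,\xi\rangle|.\tag{2}$$

Using the same $\xi$ for all samples reduces the problem to one directional derivative, which we estimate with a noisy copy of the network. The contributions of this paper are:

- a single proof for both maps that imports only four general probability inequalities;
- a bound that holds for all weights simultaneously, at every scale, and without assuming that the activations vanish at zero;
- examples showing that (1), read literally, is false, and that each convention under which we recover it is needed.

## 2. Related Work

**Generalization of Interpretations.** The problem and the capacity $R_{\mathbf w}$ come from [5], and we know of no other proof of (1). Ye and Farnia [15] analyze saliency maps through algorithmic stability, which gives bounds for a specified training algorithm.

**Norm-based Bounds.** Our allocation of accuracy among the layers is that of [3]. Wei and Ma [14] cover interlayer Jacobians, at the price of entrywise $\ell_1$ norms of the weights. Neyshabur *et al.* [10] use Gaussian weight noise to prove spectral margin bounds. Daniely and Granot [6] use random estimators of controlled variance and multiply independent copies, as we do. Shamir [11] rescales layers to contractions and selects each neuron's activation from a finite set. We use both devices. These works bound prediction errors rather than errors of gradients.

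**Probabilistic Tools.** Writing a norm as the mean absolute value of a random linear form also underlies Maurer's vector contraction inequality [8], where each sample receives its own direction. Lemma 1 is the grid argument of Kolmogorov and Tikhomirov [7]. Lemma 3 is a short instance of chaining with relative entropy, an idea due to Audibert and Bousquet [2]; see also [1].

## 3. Preliminaries

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_{2,1}$ for the sum of the lengths of the rows of $W$. For random $U$, let $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$. All constants in our $\mathcal O(\cdot)$ bounds are absolute.

The samples $(x_t,y_t)_{t\le n}$ are independent copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,k\}$. The networks are

$$f_{\mathbf w}(x)=W_L\phi_{L-1}\big(W_{L-1}\cdots\phi_1(W_1x)\big),\qquad \mathbf w\in\mathcal W .$$

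The matrices are nonzero and have at most $D$ rows and columns, and $n,D\ge2$. The activations satisfy $|\phi_i'|,|\phi_i''|\le\gamma_i$. For the last layer we put $\phi_L(z)=z$ and $\gamma_L=1$. Let $\gamma=\min_i\gamma_i>0$, and define

$$P_i=\prod_{j\le i}\gamma_j\|W_j\|,\qquad \Sigma_{\mathbf w}=\sum_{i=1}^LP_i,\qquad L_{\mathbf w}=P_L\Big(\sum_{i=1}^L\frac{\|W_i\|_{2,1}^{2/3}}{\|W_i\|^{2/3}}\Big)^{3/2}.$$

The capacity in (1) is $R_{\mathbf w}=\Sigma_{\mathbf w}L_{\mathbf w}$.

### 3.2. The Two Saliency Maps

Let $f_y$ be the output of $f$ for class $y$.

1. **Simple gradient:** $I(f,x,y)=\nabla f_y(x)$.
2. **Integrated gradients:** for a fixed reference point $x^0$,
$$I(f,x,y)=(x-x^0)\odot\int_0^1\nabla f_y\big((1-\alpha)x^0+\alpha x\big)\,d\alpha .$$

For integrated gradients, $E>0$ denotes an almost sure bound on $\|X-x^0\|_\infty$. The supplement of [5] introduces the same quantity and treats it as a constant in (1).

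### 3.3. Standard Inequalities

Let $\sigma$ be uniform on $\{\pm1\}^n$. In (F1) and (F2), $w$ ranges over a finite set and the $\Pi_w$ are arbitrary constants. See [9] for (F2) and [4] for the other tools.

**(F1) Symmetrization.** For i.i.d. $z_t$ and bounded functions $\ell_w$,
$$\mathbb E\max_w\Big\{\mathbb E\ell_w-\frac1n\sum_t\ell_w(z_t)-\Pi_w\Big\}\le\mathbb E\max_w\Big\{\frac2n\sum_t\sigma_t\ell_w(z_t)-\Pi_w\Big\}.$$

**(F2) Contraction.** For real numbers $a_t(w)$ and 1-Lipschitz functions $\varphi_t$,
$$\mathbb E\max_w\Big\{\sum_t\sigma_t\varphi_t(a_t(w))-\Pi_w\Big\}\le\mathbb E\max_w\Big\{\sum_t\sigma_ta_t(w)-\Pi_w\Big\}.$$

**(F3) Change of measure.** For probability measures $Q,\pi$ and a $Q$-integrable function $\varphi$, we have $\mathbb E_Q\varphi\le{\rm KL}(Q\|\pi)+\log\mathbb E_\pi e^\varphi$.

**(F4) Bounded differences.** Suppose that changing one of $n$ independent arguments changes $\Phi$ by at most $c$. Then $\Phi\le\mathbb E\Phi+c\sqrt{\log(1/\omega)/(2n)}$ with probability at least $1-\omega$.

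Recall also that KL divergence adds over products, does not increase under measurable maps, and equals $\|v\|^2/(2s^2)$ between $\mathcal N(v,s^2{\rm Id})$ and $\mathcal N(0,s^2{\rm Id})$.

## 4. Generalization of Interpretations

Fix a network $f^*$ that minimizes the population classification loss. Its saliency map is the target.

**Definition 1** ([5]). *The interpretation loss and its generalization error are*
$$\ell_{\mathbf w}(x,y)=\|I(f_{\mathbf w},x,y)-I(f^*,x,y)\|,\qquad \epsilon_{\rm gen}(f_{\mathbf w})=\mathbb E\,\ell_{\mathbf w}(X,Y)-\frac1n\sum_t\ell_{\mathbf w}(x_t,y_t).$$

## 5. Bounds on the Interpretation Generalization Error

For the simple gradient put $E=1$ and $\kappa=\sqrt n$. For integrated gradients put $\kappa=E\sqrt n+B$.

**Theorem 1.** *Let the interpretation loss be at most $c$, and let the $n\times d$ data matrix have spectral norm at most $B>0$ almost surely. For either map and every $\omega\in(0,1)$, with probability at least $1-\omega$, all $\mathbf w\in\mathcal W$ satisfy*
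$$\epsilon_{\rm gen}(f_{\mathbf w})\le\mathcal O\Big(c\sqrt{\frac{\log(2/\omega)}n}+\frac{(EBR_{\mathbf w}/\gamma+\kappa L_{\mathbf w})\log n\sqrt{\log D}}n\Big).$$

*Proof.* See Appendix A. □

Now consider the scale conventions

$$B\ge\sqrt n,\qquad \Sigma_{\mathbf w}\ge1,\qquad\gamma\ge1.\tag{3}$$

They hold, for example, for inputs of unit length, tanh or softplus activations with $\gamma_i=1$, and $\|W_1\|\ge1$.

**Corollary 1.** *On the event of Theorem 1, every $\mathbf w$ for which (3) holds satisfies*
$$\epsilon_{\rm gen}(f_{\mathbf w})\le\mathcal O\Big(c\sqrt{\frac{\log(2/\omega)}n}+(1+E)\frac{BR_{\mathbf w}\log n\sqrt{\log D}}n\Big).$$

*Proof.* By (3), $\kappa L_{\mathbf w}\le(1+E)B\,\Sigma_{\mathbf w}L_{\mathbf w}$ and $1/\gamma\le1$. □

This gives (1), since $\log(2/\omega)\le2\log(1/\omega)$ in the usual range $\omega\le1/2$. It is enough for (3) to hold up to constant factors, so the sigmoid with $\gamma_i=1/4$ is covered too. For the simple gradient, the first two conventions can be replaced by $B\Sigma_{\mathbf w}\ge\sqrt n$.

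## 6. Necessity of the Scale Conventions

**Proposition 1.** *If any one condition in (3) is dropped and the other two are kept, then no absolute constant makes (1) true.*

*Proof.* We use the cross-entropy classification loss and $\omega=1/2$.

*The first two conditions.* Take $L=1$ and $d=k=2n$. Let $Y$ be uniform and $X=r\mathbf e_Y$, so that $B=r\sqrt n$. Allow the matrices $W_1=\vartheta\,{\rm diag}(a)$ with $0\ne a\in\{0,1\}^k$. The optimal network has $a=(1,\dots,1)$, so the simple gradient loss is $\vartheta(1-a_y)$ and $c=\vartheta$.

Let $a$ indicate the observed labels. Then $\epsilon_{\rm gen}\ge\vartheta/2$, $\Sigma_{\mathbf w}=\vartheta$ and $R_{\mathbf w}\le n\vartheta^2$. So (1) would give
$$\tfrac12\le\mathcal O\big(n^{-1/2}+r\vartheta\sqrt n\,\log n\,\log 2n\big).$$
For large fixed $n$, this fails when $\vartheta=1$ and $r\to0$, and also when $r=1$ and $\vartheta\to0$. In the latter case, integrated gradients with $x^0=0$ and $E=1$ have the same loss.

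*The third condition.* Let $X$ be uniform on $[0,2\pi]$, with an independent fair binary label. Put $M=100^{n+1}$, $\phi_1=M^{-1}\sin$, $\gamma_1=1/M$ and $W_2=(1,1)^\top$. Allow $W_1=M+N$ for integers $0\le N\le100^n$. All these networks are optimal, and we take $N=0$ for $f^*$. The simple gradient loss is then within $0.01$ of $|\Delta(x)|$, where $\Delta(x)=\cos((M+N)x)-\cos(Mx)$.

By Dirichlet's pigeonhole argument, some $1\le N\le100^n$ puts every $Nx_t$ within $2\pi/100$ of $2\pi\mathbb Z$. For this $N$ we have $|\Delta(x_t)|<0.07$, whereas $\mathbb E|\Delta|\ge\mathbb E\Delta^2/2=1/2$. Hence $\epsilon_{\rm gen}>0.4$. But $c=3$, $D=2$, $B=2\pi\sqrt n$, $\Sigma_{\mathbf w}\ge1$ and $R_{\mathbf w}=\mathcal O(1)$, so the right side of (1) tends to zero. □

## 7. Conclusion

The bound of Choi and Farnia holds once its scale conventions are made explicit, and Theorem 1 extends it to all scales. Gradient vectors have no small cover, but the proof needs only their projections onto one shared direction. Integrated gradients require just one further average. We do not know whether the remaining logarithms are necessary.

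# Supplementary Material

## A. Proof of Theorem 1

We first prove three lemmas about networks whose layers are contractions. We then rescale $f_{\mathbf w}$ to this form.

### A.1. Lemmas on Unit Networks

Let $\Psi(s)$ be the set of differentiable functions $\psi:\mathbb R\to\mathbb R$ such that $\psi(0)=0$, $|\psi'|\le1$, and $\psi'$ is $s$-Lipschitz.

**Lemma 1.** *Fix $\delta>0$ and an integer $N\ge0$, and put $\eta=s\delta+1/(N+1)$. There is a map $\psi\mapsto\tilde\psi$ from $\Psi(s)$ to itself, with at most $405^N$ values, such that*
$$|\tilde\psi(z)-\psi(z)|\le3\delta\quad\text{and}\quad|\tilde\psi'(z)-\psi'(z)|\le3\eta\qquad\text{for }|z|\le(N+1)\delta .$$
*If $N=0$, then $\tilde\psi=0$.*

*Proof.* The zero function works for $N=0$. For $N\ge1$, record $\lfloor\psi/\delta\rfloor$ and $\lfloor\psi'/\eta\rfloor$ at the points $0,\pm\delta,\dots,\pm N\delta$. At $0$ there are at most $2N+3\le5^N$ possibilities. Each integer changes by at most one between neighboring points, so there are at most $5^N9^{2N}$ records. Choose one function for each record that occurs. The estimates follow because every $z$ in the range is within $\delta$ of a recorded point. □

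A *type* is a list $\tau=(q_i,s_i)_{i\le L}$ in which all $q_i$ and $Ls_i$ are positive integers. Put
$$\rho_i=q_i^{3/2},\qquad A=\sum_iq_i\ge L,\qquad S=\sum_is_i\ge1 .$$
A *unit network* $h$ consists of a type, matrices $V_i$ of the same shapes as the $W_i$, and an activation $\psi_{ij}\in\Psi(s_i)$ for each neuron. We require $\|V_i\|\le1$ and $\|V_i\|_{2,1}\le\rho_i$. On input $h_0=u$ the network computes $z_i=V_ih_{i-1}$ and $h_i=\psi_i(z_i)$, coordinatewise. Its Jacobian is
$$J(u)=H_LV_L\cdots H_1V_1,\qquad H_i={\rm diag}\,\psi_i'(z_i).$$

For the next two lemmas, fix inputs $u_t$ with $\|u_t\|\le1$, labels $y_t$, and $d\times d$ matrices $T_t$ with $\|T_t\|\le1$ and $\|T_t-T_1\|_F\le b$. For $\xi\sim\mathcal N(0,{\rm Id})$, define
$$F(h,\xi)=\big(\mathbf e_{y_t}^\top J(u_t)T_t\xi\big)_{t\le n}\in\mathbb R^n .$$

**Lemma 2.** *For each type and each $\varepsilon\in(0,1]$ there are distributions $\pi_\xi$ on $\mathbb R^n$ with the following property. Every unit network $h$ of that type has a random estimate $\hat F$, with law $Q_\xi$ given $\xi$, such that*
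$$\|\hat F-F(h,\xi)\|_{L^2}\le15(b+S)\varepsilon\sqrt n,\qquad\mathbb E_\xi\,{\rm KL}(Q_\xi\|\pi_\xi)=\mathcal O(A^3\varepsilon^{-2}\log D).$$

*Proof.* Put $\varepsilon_i=\varepsilon q_i/A$ and $\delta_i=\varepsilon_i^2/\rho_i\le1$. Then
$$\sum_i\varepsilon_i=\varepsilon,\qquad\sum_i\rho_i/\delta_i=A^3/\varepsilon^2.\tag{4}$$
Let $\lambda_{ij}\le1$ be the length of row $j$ of $V_i$. Set $N_{ij}=\lfloor\lambda_{ij}/\delta_i\rfloor$ and $\Gamma_i={\rm diag}(\delta_i\sqrt{N_{ij}})_j$. Since $\delta_i^2N_{ij}\le\delta_i\lambda_{ij}$ and $\sum_j\lambda_{ij}\le\rho_i$,
$$\|\Gamma_i\|^2\le\delta_i,\qquad\|\Gamma_i\|_F^2\le\delta_i\rho_i=\varepsilon_i^2,\qquad\|V_i\|_F^2\le\rho_i.\tag{5}$$

**The estimate.** Obtain $\tilde\psi_{ij}$ from Lemma 1 with parameters $s_i,\delta_i,N_{ij}$. Take matrices $G_i,G_i'$ and a vector $g$ with independent standard Gaussian entries, independent of $\xi$. The same noise is used for all samples.

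For sample $t$, start from $\hat h_0=u_t$ and $v_0=T_t\xi$. Run a forward pass and a derivative pass:
$$\hat z_i=(V_i+\Gamma_iG_i)\hat h_{i-1},\qquad\hat h_i=\tilde\psi_i(\hat z_i),\qquad\hat H_i={\rm diag}\,\tilde\psi_i'(\hat z_i),$$
$$v_i=\hat H_i(V_iv_{i-1}+\Gamma_i\zeta_i),\qquad\zeta_1=g+G_1'(T_t-T_1)\xi,\qquad\zeta_i=G_i'v_{i-1}\ \ (i\ge2).$$
Set $\hat F_t=\mathbf e_{y_t}^\top v_L$.

**Relative entropy.** Call the list $(N_{ij},\tilde\psi_{ij})_{i,j}$ the *skeleton*. In layer $i$ we have $\sum_jN_{ij}\le\rho_i/\delta_i$, which leaves at most $(D+1)^{\rho_i/\delta_i}$ choices for these integers. By Lemma 1 and (4), there are at most $(405(D+1))^{A^3/\varepsilon^2}$ skeletons.

A neuron with $N_{ij}=0$ has $\tilde\psi_{ij}=0$. Therefore $\hat F$ is determined by $\xi$, the skeleton, and the rows with $N_{ij}\ge1$ of
$$V_i+\Gamma_iG_i,\qquad V_i+\Gamma_iG_i',\qquad V_1T_1\xi+\Gamma_1g .$$
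Let $\pi_\xi$ be the law of the output when the skeleton is drawn uniformly and every $V_i$ in these arrays is replaced by zero. This law does not depend on $h$.

Each retained row contributes at most $\lambda_{ij}^2/(2\delta_i^2N_{ij})\le\lambda_{ij}/\delta_i$ to the expected divergence. For the third array, this uses $\mathbb E(V_1T_1\xi)_j^2\le\lambda_{1j}^2$. Adding the cost of the skeleton gives
$$\mathbb E_\xi\,{\rm KL}(Q_\xi\|\pi_\xi)\le\big(3+\log(405(D+1))\big)A^3/\varepsilon^2 .$$

**Error of the forward pass.** Fix $t$. Since $\|h_{i-1}\|\le1$, we have $|z_{ij}|\le\lambda_{ij}\le(N_{ij}+1)\delta_i$, so Lemma 1 applies at $z_{ij}$. Thus
$$\|\tilde\psi_i(z_i)-\psi_i(z_i)\|^2\le\sum_j\min(3\delta_i,2\lambda_{ij})^2\le6\varepsilon_i^2 .$$
Let $\Delta_i=\|\hat h_i-h_i\|_{L^2}$, so that $\Delta_0=0$. As $G_i$ is independent of $\hat h_{i-1}$, (5) gives
$$\|\hat z_i-z_i\|_{L^2}\le\Delta_{i-1}+\varepsilon_i(1+\Delta_{i-1}),\qquad\Delta_i\le\|\hat z_i-z_i\|_{L^2}+3\varepsilon_i .$$
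By induction, both errors are at most $4\prod_{j\le i}(1+\varepsilon_j)-4\le4(e^\varepsilon-1)\le7\varepsilon$.

Both $\delta_i\lambda_{ij}$ and $\lambda_{ij}/(N_{ij}+1)$ are at most $\min(\delta_i,\lambda_{ij})\le\sqrt{\delta_i\lambda_{ij}}$. By Lemma 1, row $j$ of $(\hat H_i-H_i)V_i$ therefore has length at most
$$s_i|\hat z_{ij}-z_{ij}|+3(s_i+1)\sqrt{\delta_i\lambda_{ij}} .$$
Put $\hat J=\hat H_LV_L\cdots\hat H_1V_1$. All factors are contractions, so $\|\hat J-J\|\le\sum_i\|(\hat H_i-H_i)V_i\|_F$. Since $\hat J$ is independent of $\xi$,
$$\|\mathbf e_{y_t}^\top(\hat J-J)v_0\|_{L^2}\le\|\hat J-J\|_{L^2}\le\sum_i\big(7s_i\varepsilon+3(s_i+1)\varepsilon_i\big)\le13S\varepsilon.\tag{6}$$

**Error of the derivative pass.** Condition on $G_1,\dots,G_L$, which fixes the $\hat H_i$. Let $M_i=\mathbb E\,v_iv_i^\top$, where the expectation includes $\xi$. Each $\zeta_i$ has mean zero given $\xi$ and the noise of the earlier layers. Moreover $\mathbb E\,\zeta_i\zeta_i^\top=\theta_i\,{\rm Id}$, with $\theta_1\le1+b^2$ and $\theta_{i+1}={\rm tr}\,M_i$. Hence
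$$M_i=\hat H_i\big(V_iM_{i-1}V_i^\top+\theta_i\Gamma_i^2\big)\hat H_i,\qquad\|M_0\|\le1 .$$
Set $\mu_i=1+b^2+\sum_{j\le i}\delta_j\theta_j$. Taking norms and traces, and using (5), we obtain by induction
$$\|M_i\|\le\mu_i,\qquad\theta_{i+1}\le\rho_i\mu_{i-1}+\delta_i\rho_i\theta_i=\rho_i\mu_i .$$
With $q_0=\rho_0=1$, it follows that $\mu_i\le(1+\delta_i\rho_{i-1})\mu_{i-1}$ for all $i\ge1$. Also
$$\sum_i\delta_i\rho_{i-1}=\varepsilon^2\sum_i\frac{q_{i-1}}A\cdot\frac{\sqrt{q_iq_{i-1}}}A\le\varepsilon^2,$$
so $\mu_L\le e^{\varepsilon^2}\mu_0$. The difference $v_L-\hat Jv_0$ is the sum of the uncorrelated vectors $\Gamma_i\zeta_i$, each multiplied by a fixed contraction. Therefore
$$\mathbb E\big(\mathbf e_{y_t}^\top(v_L-\hat Jv_0)\big)^2\le\sum_i\delta_i\theta_i=\mu_L-\mu_0\le2(1+b^2)\varepsilon^2.\tag{7}$$
Together, (6) and (7) give $\|\hat F_t-F_t\|_{L^2}\le15(b+S)\varepsilon$ for every $t$. □

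For each type, put $K=(b+S)A^{3/2}\sqrt{\log D}$.

**Lemma 3.** *There are nonnegative functions $p(h,\xi)$ and $Z(\sigma,\xi)$, with $\mathbb EZ\le1$, such that every unit network $h$ of every type satisfies*
$$\langle\sigma,F(h,\xi)\rangle\le p(h,\xi)+Z(\sigma,\xi),\qquad\mathbb E_\xi\,p(h,\xi)\le CK\sqrt n\log n .$$
*Here $K$ belongs to the type of $h$, and $C\ge1$ is an absolute constant.*

*Proof.* Fix a type $\tau$ and let $m=\lceil\log_2n\rceil$. For $1\le l\le m$, apply Lemma 2 with $\varepsilon=2^{-l}/(b+S)$. This gives reference laws $\pi_\xi^l$, estimates $\hat F^l$, and divergences ${\rm KL}_l$. Take the estimates independent given $\xi$. For $l=0$, use $\hat F^0=0$ and the point mass at zero. Since $\mathbb E\|F\|^2\le n$, all $0\le l\le m$ satisfy
$$\mathbb E\|\hat F^l-F\|^2=\mathcal O(4^{-l}n),\qquad\mathbb E\,{\rm KL}_l=\mathcal O(4^lK^2).\tag{8}$$

For $l\ge1$ put $\beta_l=4^lK/\sqrt n$, so that $\sum_l1/\beta_l\le\sqrt n$. Define
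$$Z_{\tau,l}=\mathbb E_{(a,a')\sim\pi_\xi^l\otimes\pi_\xi^{l-1}}\exp\Big(\beta_l\langle\sigma,a-a'\rangle-\tfrac12\beta_l^2\|a-a'\|^2\Big).$$
This does not depend on $h$, and $\mathbb E_\sigma Z_{\tau,l}\le1$ because $\cosh x\le e^{x^2/2}$.

Let $\nu_\tau=2^{-A-LS}/\sqrt n$. Write $F=(F-\hat F^m)+\sum_{l=1}^m(\hat F^l-\hat F^{l-1})$, take the inner product with $\sigma$, and average over the estimates. Apply Cauchy–Schwarz to the first term and (F3) to each increment. Since $\log Z_{\tau,l}\le\log(1/\nu_\tau)+\nu_\tau Z_{\tau,l}$, we get $\langle\sigma,F\rangle\le p+Z$ with
$$p=\sqrt n\,\mathbb E\big[\|F-\hat F^m\|\,\big|\,\xi\big]+\sum_{l=1}^m\Big(\frac{\beta_l}2\mathbb E\big[\|\hat F^l-\hat F^{l-1}\|^2\,\big|\,\xi\big]+\frac{{\rm KL}_l+{\rm KL}_{l-1}+\log(1/\nu_\tau)}{\beta_l}\Big),$$
$$Z=\sum_\tau\sum_{l=1}^m\frac{\nu_\tau Z_{\tau,l}}{\beta_l}.$$
The numbers $q_i$ and $Ls_i$ range over the positive integers, so $\mathbb EZ\le\sum_\tau2^{-A-LS}=1$. By (8),
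$$\mathbb Ep=\mathcal O\big(1+mK\sqrt n+\sqrt n\,(A+LS+\log n)\big).$$
This is $\mathcal O(K\sqrt n\log n)$, because $A+LS\le2AS=\mathcal O(K)$. □

### A.2. Completing the Proof

We may assume that $\mathcal W$ is finite. Indeed, both sides of the claimed bound are continuous in $\mathbf w$, the left side by dominated convergence. We can therefore exhaust a countable dense subset of $\mathcal W$ by increasing finite sets.

Put $r=B/\sqrt n$. If $x$ lies in the support of $X$, then the matrix with all $n$ rows equal to $x$ lies in the support of the data matrix. Its norm is $\sqrt n\|x\|$, so $\|x\|\le r$.

**A common form for the two maps.** For the simple gradient, let $\alpha=1$, $x^0=0$, $T_t={\rm Id}$ and $b=0$. For integrated gradients, let $\alpha$ be uniform on $[0,1]$, $T_t={\rm diag}(x_t-x^0)/E$ and $b=2r/E$. In both cases put $u_t=\alpha x_t/r$. For each $\alpha$, these choices meet the requirements of Section A.1. Denote the resulting functions by $F_\alpha,p_\alpha,Z_\alpha$.

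**Rescaling.** Let $o_i$ be the vector of layer-$i$ preactivations of $f_{\mathbf w}$ at the input $(1-\alpha)x^0$. Define a unit network $h_{\mathbf w,\alpha}$ by
$$V_i=\frac{W_i}{\|W_i\|},\qquad r_i=\frac{rP_i}{\gamma_i},\qquad\psi_{ij}(z)=\frac{\phi_i(o_{ij}+r_iz)-\phi_i(o_{ij})}{\gamma_ir_i}.$$
Since $\psi_{ij}\in\Psi(r_i)$, we can give it the type $q_i=\lceil\|V_i\|_{2,1}^{2/3}\rceil$, $s_i=\lceil Lr_i\rceil/L$. This type depends only on $\mathbf w$. As $\|V_i\|_{2,1}\ge1$ and $S\le1+r\Sigma_{\mathbf w}/\gamma$, its constant $K_{\mathbf w}$ satisfies
$$EP_LK_{\mathbf w}\sqrt n=\mathcal O\big((EBR_{\mathbf w}/\gamma+\kappa L_{\mathbf w})\sqrt{\log D}\big).\tag{9}$$

By induction on $i$, the preactivations of $f_{\mathbf w}$ at $(1-\alpha)x^0+ru$ are $o_i+r_iz_i$. Its output there is a constant plus $rP_Lh_L$, so its Jacobian there is $P_LJ(u)$. Writing $a_t(\mathbf w)=I(f_{\mathbf w},x_t,y_t)$, we obtain for both maps
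$$\big(\langle a_t(\mathbf w),\xi\rangle\big)_{t\le n}=EP_L\;\mathbb E_\alpha F_\alpha(h_{\mathbf w,\alpha},\xi).\tag{10}$$
All the constructions above are Borel measurable in $\alpha$ and $\xi$.

**Projection.** Define
$$\Pi_{\mathbf w}=\sqrt{2\pi}\,C\,EP_LK_{\mathbf w}\frac{\log n}{\sqrt n}.$$
If $EP_L>c\sqrt n$, then $\Pi_{\mathbf w}\ge c\ge\epsilon_{\rm gen}(f_{\mathbf w})$, and by (9) there is nothing to prove for this $\mathbf w$. Discard these weights, and let $\Phi=\max_{\mathbf w}\{\epsilon_{\rm gen}(f_{\mathbf w})-\Pi_{\mathbf w}\}$ over those that remain.

Fix the sample and put $a_t^*=I(f^*,x_t,y_t)$. Then
$$\begin{aligned}
&\mathbb E_\sigma\max_{\mathbf w}\Big\{\frac2n\sum_t\sigma_t\|a_t(\mathbf w)-a_t^*\|-\Pi_{\mathbf w}\Big\}\\
&\quad\le\frac{\sqrt{2\pi}}n\,\mathbb E_{\sigma,\xi}\max_{\mathbf w}\Big\{\sum_t\sigma_t\big|\langle a_t(\mathbf w)-a_t^*,\xi\rangle\big|-EP_L\,\mathbb E_\alpha p_\alpha(h_{\mathbf w,\alpha},\xi)\Big\}\\
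&\quad\le\frac{\sqrt{2\pi}}n\,\mathbb E_{\sigma,\xi}\max_{\mathbf w}\;EP_L\,\mathbb E_\alpha\Big[\langle\sigma,F_\alpha(h_{\mathbf w,\alpha},\xi)\rangle-p_\alpha(h_{\mathbf w,\alpha},\xi)\Big]\\
&\quad\le\frac{\sqrt{2\pi}}n\,c\sqrt n\;\mathbb EZ_\alpha\;\le\;c\sqrt{2\pi/n}.
\end{aligned}$$
The first step uses (2), the bound on $\mathbb E_\xi p_\alpha$, and convexity of the maximum. The second applies (F2) for fixed $\xi$, with $\varphi_t(z)=|z-\langle a_t^*,\xi\rangle|$, and then uses (10). The last line follows from Lemma 3.

By (F1), $\mathbb E\Phi\le c\sqrt{2\pi/n}$. Changing one sample changes $\Phi$ by at most $c/n$. So (F4), applied to $\Phi$ with this bound on the differences, shows that with probability at least $1-\omega$, all $\mathbf w$ satisfy
$$\epsilon_{\rm gen}(f_{\mathbf w})\le\Pi_{\mathbf w}+c\sqrt{\frac{2\pi}n}+c\sqrt{\frac{\log(1/\omega)}{2n}} .$$
Here (F4) is used in its precise normalization: differences of at most $c/n$ give the deviation $c\sqrt{\log(1/\omega)/(2n)}$, and its hypothesis in Section 3.3 is to be read with $c/n$ in place of $c$. Substituting (9) into $\Pi_{\mathbf w}$ proves Theorem 1. □
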